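# The Pass Complexity of Transferring Learning Trajectories

Claude

*Autonomous unpublished manuscript*

**Abstract.** Retraining a neural network from a new initialization seems to repeat work already done. Chijiwa (2024) proposed to reuse an earlier run, assuming that the two runs make nearly the same updates up to a permutation of neurons. We determine how much this assumption can save in the worst case, for gradient descent on the squared loss and for algorithms that read the data in a fixed order with $S$ bits of memory. Suppose first that the assumption holds exactly. For three-layer ReLU networks with $N$ hidden neurons, $O(N)$ inputs and $O(N)$-bit numbers, and for $N^{\omega(1)}\le S\le 2^{N^{o(1)}}$, transferring $T$ steps takes
$$(1+o(1))\min\{T,\ N\log N/\log S\}$$
passes. When $T$ is a constant factor below the threshold, we construct weights and data on which not even one pass can be saved. For two-layer networks, in contrast, one pass and polynomial memory suffice. Neither upper bound extends to the approximate assumption. For wide two-layer networks with independent Kaiming initializations, we construct data and a step size, depending on $N,T,S,\varepsilon$, such that with probability $1-\varepsilon$ the assumption holds within $\varepsilon$, yet an estimate made in $T-1$ passes has cosine at most $\varepsilon$ with the true displacement.

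## 1 Introduction

Independently trained neural networks often resemble each other once their neurons are suitably permuted (Entezari et al., 2022; Ainsworth et al., 2023). Chijiwa (2024) turned this observation into a way to reduce training cost. His *learning transfer problem* asks us to compute the trajectory of a target initialization, given the trajectory of a source initialization on the same data. His Assumption (P) says that one permutation approximately maps every source update to the corresponding target update. His algorithms, GMT and FGMT, search for this permutation in $T$ successive rounds of gradient matching, where $T$ is the length of the trajectory.

If the trajectory consists of $T$ gradient steps, training the target also takes $T$ rounds. The savings in Chijiwa's experiments come from coarsened trajectories and few mini-batches, and later methods use still less data (Rinaldi et al., 2025a;b; 2026). To our knowledge, it has remained open whether Assumption (P) guarantees any such shortcut.

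**Cost of learning transfer (informal).** *We are given the source trajectory and promised that some permutation transfers it to the target. How many times must we read the data to find the target trajectory?*

We allow arbitrary computation on individual examples and restrict only the memory. Under the exact promise, the answer is governed by a counting bound. A permutation of $N$ neurons carries about $N\log N$ bits, and one pass with $S$ bits of memory can identify about $\log S$ of them. We show that, from three layers on, the promise offers nothing more in the worst case.

Our results, all for gradient descent on the squared loss and a fixed data order, are the following. (1) We construct three-layer instances satisfying (P) exactly on which no $p$-pass algorithm with memory well below the dataset size does appreciably better than ignoring the source and training for $p$ steps (Theorem 3.1). In a variant, every incorrect transfer increases the training loss (Theorem 3.2). (2) We give an algorithm for exact (P) whose pass count matches the lower bound, including the leading constant, in the range stated in the abstract (Theorem 3.3 and Corollary 3.4). (3) We show that two-layer networks need only one pass under exact (P) (Theorem 3.5). (4) Under approximate (P), we construct data on which even randomly initialized two-layer networks need all $T$ passes, however large $T$ is (Theorem 3.6). Appendix D discusses related work and the origin of our techniques.

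## 2 Background

### 2.1 Networks and gradient descent

Let $f(x;\theta)$ be a fully connected network with scalar output, activation $\sigma(u)=\max(u,0)$ and $N$ hidden neurons in total. An $L$-layer network has $L-1$ hidden layers. A dataset is a list of $n$ examples $(x,y)$. We train all parameters by
$$\theta^{t}=\theta^{t-1}-\eta\nabla\mathcal L(\theta^{t-1}),\qquad \mathcal L(\theta)=\tfrac12\sum_{(x,y)}(f(x;\theta)-y)^2 .$$
We set $\sigma'(0)=0$, although our hard instances never use this convention. The source run is $(\theta_1^t)_{t\le T}$ and the target run is $(\theta_2^t)_{t\le T}$. We write $\Delta^t=\theta_1^t-\theta_1^0$ and $[m]=\{1,\dots,m\}$.

### 2.2 Permutation symmetry

Let $G$ be the group of permutations of the neurons within each hidden layer. It acts on parameters by permuting biases and the rows and columns of weight matrices. We quantify Assumption (P) by the normalized distance that Chijiwa (2024) uses.

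**Assumption (P$_\varepsilon$).** There is $\pi\in G$ such that, for every $t\in[T]$, the vectors $a=\pi(\theta_1^t-\theta_1^{t-1})$ and $b=\theta_2^t-\theta_2^{t-1}$ satisfy $\|a-b\|\le\varepsilon\sqrt{\|a\|\|b\|}$.

Thus (P$_0$) says that $\theta_2^t=\theta_2^0+\pi\Delta^t$ for all $t$. In this case Chijiwa's gradient matching objective
$$\sum_{t<T}\big\|\pi\nabla\mathcal L(\theta_1^t)-\nabla\mathcal L(\theta_2^0+\pi\Delta^t)\big\|^2$$
has minimum zero, and by induction on $t$ every minimizer yields the target trajectory. Lower bounds under (P$_0$) therefore also apply to minimizing this objective.

## 3 The Cost of Learning Transfer

We first fix the cost model. We then give the lower bounds, the matching algorithm, and the result for approximate (P). The proofs are in Appendices A–C.

### 3.1 Problem formulation

A *transfer algorithm with $p$ passes and $S$ bits* has free access to the source trajectory, to $\theta_2^0$ and $\eta$, and to random coins. It reads the dataset $p$ times in the listed order and keeps at most $S$ bits between consecutive examples. Its computation is unrestricted. It finally outputs an estimate $\hat\theta$ of $\theta_2^T$, which need not come from a permutation.

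One pass can accumulate gradients, activations or other statistics at many parameters, over a mini-batch or the whole dataset. The model thus covers gradient matching, activation matching and distillation, with or without subsequent training, when each round of data access is counted as a pass. GMT, FGMT and direct training all fit in $T$ passes.

### 3.2 Can Assumption (P) save a pass?

For integers $k,T\ge1$ and $m>T$, put
$$\delta=\frac1{m-T+1}+\sqrt{\frac{T^3S}{(m-T+1)^k}}. \tag{1}$$

**Theorem 3.1.** *There are a three-layer ReLU network with hidden widths $km+2$ and $3$, two initializations that differ only in two biases, a finite test set $X$, and a distribution over datasets of at most $4Tkm^{k+1}$ examples with labels $\pm1$, with the following properties for $\eta=1/2$.*

*(a) Every dataset in the support satisfies (P$_0$). Both runs lower the loss at each of the $T$ steps and end at local minima.*

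*(b) Every algorithm with $p<T$ passes and $S$ bits has $\Pr[\hat\theta=\theta_2^T]\le\delta$ and*
$$\mathbb E\|\hat\theta-\theta_2^T\|^2\ \ge\ (1-\delta)\,\|\theta_2^p-\theta_2^T\|^2\ =\ (1-\delta)\,k(T-p).$$

*(c) The same bounds hold with parameters replaced by their vectors of predictions on $X$, even if the algorithm may output arbitrary predictions.*

For example, take $m=2T$, $k\ge4$ and $S=T^{k-4}$. Then $\delta\le 2/\sqrt T$ and the network has $2kT+5$ hidden neurons. Width $O(T)$ therefore defeats any fixed polynomial amount of memory. If $k$ and $T$ both grow, the bound tolerates $n^{1-o(1)}$ bits. For every budget $p<T$, training for $p$ steps without the source is then optimal up to a factor $1-o(1)$.

In the construction, each gradient step writes the same vector into $k$ previously unused neurons. Any two such runs agree up to a permutation. The identities of these neurons form a pointer, which selects the examples that the next step will fit. Finding the permutation requires following the pointers.

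The difficulty can also be made visible in the training loss.

**Theorem 3.2.** *For every $\varepsilon\in(0,1)$ there is a variant of these instances, with $T$ more hidden neurons and real labels, that satisfies (P$_0$) and*
$$1\le\mathcal L(\theta_2^0)\le1+\varepsilon,\qquad \mathcal L(\theta_2^T)\le\varepsilon .$$
*If an algorithm with fewer than $T$ passes and $S$ bits outputs a permutation $\hat\pi$, then $\mathcal L(\theta_2^0+\hat\pi\Delta^T)\ge2$ with probability at least $1-\delta$.*

Here the loss is carried by a few examples, and no similar statement can hold for classification accuracy. By Hoeffding's inequality and a union bound, a sample of $O(\varepsilon^{-2}N\log N)$ examples estimates the training accuracy of all transferred endpoints within $\varepsilon$ with high probability.

### 3.3 Algorithm: speculation along the trajectory

The width in Theorem 3.1 exceeds $T$. A restriction of this kind is necessary. Consider the subgroups
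$$G_t=\{\pi\in G:\ \pi\Delta^s=\Delta^s\text{ for all }s\le t\},\qquad G=G_0\supseteq G_1\supseteq\dots\supseteq G_T,$$
which depend only on the source. Under (P$_0$), knowing the first $t$ target steps is the same as knowing the coset $\pi G_t$. Call step $s$ *branching* if $G_s\ne G_{s-1}$. Only branching steps need data, and several can be handled at once by trying all continuations.

**Algorithm 1** (with an integer parameter $Q\ge1$). Start with $t=0$. While $G_t\ne G_T$:

1. Let $t'\in(t,T]$ be largest with $[G_t:G_{t'-1}]\le Q$.
2. In one pass, compute $\nabla\mathcal L(\theta_2^0+\pi'\Delta^{s-1})$ for every branching $s\in(t,t']$ and every coset $\pi'G_{s-1}\subseteq\pi G_t$.
3. Use the stored gradients to determine $\pi G_{t+1},\dots,\pi G_{t'}$ in turn, and set $t=t'$.

**Theorem 3.3.** *At any depth, under (P$_0$), Algorithm 1 recovers the target trajectory in at most*
$$\min\{T,\ \lceil\log|G|/\log(Q+1)\rceil\}$$
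*passes, with fewer than $2Q$ gradients per pass. For $Q=1$ it computes fewer than $3N/2$ gradients in total.*

We do not claim that its search over cosets takes polynomial time.

To compare the bounds we must count bits. Let $\mathcal C(N,T)$ consist of the three-layer instances that satisfy (P$_0$) with $\eta=1/2$ and have at most $N$ hidden neurons, $2N$ inputs and $2^N$ examples. We require all entries of the data and of both trajectories to be integers of absolute value at most $2^N$. Let $p^*$ be the least number of passes with which an $S$-bit algorithm finds $\theta_2^T$ with probability at least $2/3$ on every such instance.

**Corollary 3.4.** *Let $N\to\infty$ with $N^{\omega(1)}\le S\le2^{N^{o(1)}}$, and put $T^*=N\log N/\log S$. For any $T=T(N)$,*
$$p^*=(1+o(1))\min\{T,T^*\}.$$
*If $T\le(1-\gamma)T^*$ for a fixed $\gamma\in(0,1)$, then $p^*=T$ for all large $N$.*

The third layer is essential, because the squared loss couples the neurons of a two-layer network only in pairs.

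**Theorem 3.5.** *For two-layer networks with $d$ inputs, under (P$_0$), the target trajectory can be recovered in one pass, storing $O(N^5d)$ numbers and using polynomially many arithmetic operations.*

### 3.4 What changes when Assumption (P) is approximate?

Chijiwa (2024, Theorem 3.1) motivates (P) with the network $f(x)=\sum_{i=1}^Nv_i\sigma(w_i\cdot x)$ under Kaiming uniform initialization. Here the entries of $w_i\in\mathbb R^d$ are uniform on $[-d^{-1/2},d^{-1/2}]$ and $v_i$ is uniform on $[-N^{-1/2},N^{-1/2}]$, all independently. In this setting, with $d=2$, any positive tolerance removes the savings of Theorems 3.3 and 3.5.

**Theorem 3.6.** *For every $\varepsilon\in(0,1)$ there is $N_0$ such that, for all $N\ge N_0$ and $T,S\ge1$, there are a step size and a distribution over finite datasets with the following property. Draw the dataset and two Kaiming initializations independently, and run any algorithm with $T-1$ passes and $S$ bits. With probability at least $1-\varepsilon$, both runs lower the loss at every step, (P$_\varepsilon$) holds, and*
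$$|\langle\hat\theta-\theta_2^0,\ \theta_2^T-\theta_2^0\rangle|\le\varepsilon\,\|\hat\theta-\theta_2^0\|\,\|\theta_2^T-\theta_2^0\| .$$

The required width does not depend on $T$ or $S$. The price is that the labels are large and the parameters grow geometrically, so the runs have not converged at step $T$. This theorem concerns parameters and makes no claim about predictions.

## 4 Conclusion

Under exact (P), the worst-case number of passes is one for two layers and, in the range of Corollary 3.4, asymptotically $\min\{T,N\log N/\log S\}$ for three. Under approximate (P) it is $T$ already for two layers. These bounds do not contradict the empirical success of learning transfer. They show that a guarantee for it must use properties of the data or the dynamics beyond Assumption (P). We leave open the cost when the data are reshuffled in every pass, and whether Theorem 3.6 can be achieved with small steps and convergent runs.

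## References

- E. Abbe and C. Sandon. Poly-time universality and limitations of deep learning. arXiv:2001.02992, 2020.
- S. Ainsworth, J. Hayase and S. Srinivasa. Git Re-Basin: Merging models modulo permutation symmetries. *ICLR*, 2023.
- A. Brockwell. Parallel Markov chain Monte Carlo simulation by pre-fetching. *J. Comput. Graph. Statist.*, 2006.
- P. Cameron, R. Solomon and A. Turull. Chains of subgroups in symmetric groups. *J. Algebra*, 1989.
- X. Chen, C. Papadimitriou and B. Peng. Memory bounds for continual learning. *FOCS*, 2022.
- D. Chijiwa. Transferring learning trajectories of neural networks. *ICLR*, 2024. arXiv:2305.14122.
- R. Entezari, H. Sedghi, O. Saukh and B. Neyshabur. The role of permutation invariance in linear mode connectivity of neural networks. *ICLR*, 2022.
- D. Ferbach, B. Goujaud, G. Gidel and A. Dieuleveut. Proving linear mode connectivity of neural networks via optimal transport. *AISTATS*, 2024.
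- S. Guha and A. McGregor. Tight lower bounds for multi-pass stream computation via pass elimination. *ICALP*, 2008.
- N. Littlestone. Learning quickly when irrelevant attributes abound. *Machine Learning*, 1988.
- X. Lyu, A. Tal, H. Wu and J. Yang. Tight time-space lower bounds for constant-pass learning. *FOCS*, 2023.
- A. Nemirovski. On parallel complexity of nonsmooth convex optimization. *J. Complexity*, 1994.
- N. Nisan and A. Wigderson. Rounds in communication complexity revisited. *SIAM J. Comput.*, 1993.
- Z. Niu et al. Rethinking parameter portability in heterogeneous model transfer. arXiv:2612.06865, 2026.
- F. Rinaldi et al. Update your transformer to the latest release: Re-basin of task vectors. arXiv:2505.22697, 2025a.
- F. Rinaldi et al. Gradient-sign masking for task vector transport across pre-trained models. arXiv:2510.09658, 2025b.
- F. Rinaldi et al. Transporting task vectors across different architectures without training. arXiv:2602.12952, 2026.

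## Appendix A. Lower bounds under exact (P)

### A.1 The network and its training examples

Fix $\alpha\in(0,1]$. Theorem 3.1 uses $\alpha=1$.

The first layer has $km$ *workers*, indexed by $(g,i)\in[k]\times[m]$, and two *selectors*. An input is $x=(c,z)$, with one coordinate $c_\mu$ for each first-layer neuron $\mu$ and with $z\in\mathbb R^T$. For $r\in\{1,2\}$ and a matrix $U$, let $\theta_r[U]$ be the parameter of the three-layer network
$$f(x)=\psi\Big(\sum_\mu\sigma\big(c_\mu+(Uz)_\mu+b_\mu\big)\Big),\qquad \psi(s)=\sigma(8-s)-2\sigma(6-s)+2\sigma(2-s).$$
The workers and the output have bias $0$. The selectors have biases $20r$ and $-20r$. We set $\theta_r^0=\theta_r[0]$. Every weight and bias is trainable, but only $U$ will move.

We use three facts about $\psi$. It vanishes at $0$, it equals $s-4$ on $[2,6]$, and all three of its units are off for $s>8$.

A *rule* is specified by an owner $r'\in\{1,2\}$, a level $t\in[T]$, a worker $\nu$ called the writer, and a demand $q_\mu\in\{0,\dots,T\}$ for each other worker. It consists of the two examples
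$$x_\pm=(c,\ z_t\pm e_t)\ \text{ with labels }\pm\alpha,\qquad z_t=-\frac{20}{\alpha}\sum_{s<t}s\,e_s .$$
Here $c_\nu=4$ and $c_\mu=20q_\mu-10$ for the other workers. The selector coordinates of $c$ are $-20r'-10$ and $20r'-10$.

Call $U$ *simple* if its selector rows are zero and every other row is zero or $\alpha e_s$ for some $s$. Put $\tau_t(\mu)=s$ if row $\mu$ is $\alpha e_s$ with $s<t$, and $\tau_t(\mu)=0$ otherwise. The rule is *live* at $\theta_r[U]$ if
$$r'=r,\qquad \tau_t(\mu)\ge q_\mu\ \text{ for all workers }\mu\ne\nu,\qquad \tau_t(\nu)=0. \tag{2}$$
This depends on $U$ only through its columns before $t$.

**Lemma A.1.** *Let $U$ be simple, and consider the loss of one rule as a function of all parameters near $\theta_r[U]$.*

*(i) If the rule is not live, the loss has value $\alpha^2$, zero gradient and a local minimum at $\theta_r[U]$.*

*(ii) If it is live and $U_{\nu t}=\alpha$, the loss and its gradient are zero.*

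*(iii) If it is live and $U_{\nu t}=0$, the loss is $\alpha^2$. Its gradient is $-2\alpha$ in the coordinate $U_{\nu t}$ and zero elsewhere.*

*Proof.* At $x_\pm$ the selectors have pre-activations $20(r-r')-10$ and $20(r'-r)-10$. A worker $\mu\neq\nu$ and the writer have, respectively,
$$20(q_\mu-\tau_t(\mu))-10\pm U_{\mu t},\qquad 4-20\tau_t(\nu)\pm U_{\nu t}.$$
If one of the first two conditions in (2) fails, some pre-activation is at least $9$ on both examples, so the second layer is strictly off. If only the third fails, the first layer is strictly off. In either case $f(x_+;\theta)=f(x_-;\theta)=u(\theta)$ near $\theta_r[U]$, where $u$ is smooth and vanishes at $\theta_r[U]$. The loss is $\alpha^2+u^2$, which proves (i).

If the rule is live, the writer is the only active first-layer neuron, and $f(x_\pm)=\psi(4\pm U_{\nu t})=\pm U_{\nu t}$. This proves (ii).

In case (iii) the gradient is $-\alpha\nabla(f(x_+)-f(x_-))$. The two inputs have the same activation pattern. For nearby parameters we therefore have $f(x_+)-f(x_-)=2U_{\nu t}\,\kappa(\theta)$, where $\kappa$ is the derivative of the output with respect to the writer's activation. The function $\kappa$ is smooth and equals $1$ at $\theta_r[U]$. Since $U_{\nu t}=0$ there, the product rule gives (iii). ∎

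### A.2 Proof of Theorem 3.1

**The dataset.** Let $K_0=\{*\}$ and $K_t=[m]^k$ for $t\ge1$. A key $a\in[m]^k$ names the workers $(g,a_g)$ for $g\in[k]$. The key $*$ names none.

For every owner $r'$, level $t$ and key $a\in K_{t-1}$, draw a table entry $F_t^{r'}(a)=(\omega_1,\dots,\omega_k)$. The $\omega_g$ are uniformly random orderings of $[m]$, and all draws are independent. For each such entry and each $(g,j)\in[k]\times[m]$, include the rule with owner $r'$, level $t$, writer $(g,\omega_g(j))$ and the following demands:

- $t-1$ on the workers named by $a$;
- $1$ on the remaining workers among $(g,\omega_g(1)),\dots,(g,\omega_g(j-1))$;
- $0$ on all others.

Omit the rule if its writer is named by $a$. List the rules by decreasing level. There are at most $4Tkm^{k+1}$ examples.

**Proof of (a).** Fix $r$ and put $a^0=*$. Given $F_t^r(a^{t-1})=(\omega_1,\dots,\omega_k)$, let $a_g^t$ be the first entry of $\omega_g$ outside $\{a_g^1,\dots,a_g^{t-1}\}$. Let $U^s$ have row $\alpha e_t$ at worker $(g,a_g^t)$ for all $t\le s$ and all $g$, and zero rows elsewhere. This matrix is simple.

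We list the live rules of level $t$ at $\theta_r[U^s]$. If $t>s+1$, no worker meets the demand $t-1$, so there are none. If $t\le s+1$, the demands on the named workers hold exactly when the key is $a^{t-1}$. The other conditions then say that the writer is the first worker in the order $\omega_g$ that was not used before level $t$. So there is exactly one live rule for each $g$, and its writer is $(g,a_g^t)$.

For $s<T$, Lemma A.1 shows that only the $k$ live rules of level $s+1$ have nonzero gradient. A step of size $1/2$ turns $U^s$ into $U^{s+1}$. Hence
$$\theta_r^s=\theta_r[U^s],\qquad \mathcal L(\theta_r^s)=\alpha^2(n/2-ks).$$
At $s=T$ every rule is at a local minimum.

In each run the $kT$ workers $(g,a_g^t)$ are distinct. Some permutation therefore sends the source's worker for $(g,t)$ to the target's worker for $(g,t)$, for all $g$ and $t$. This gives (P$_0$).

**Proof of (b).** Take $\alpha=1$. Fix the algorithm's coins and the tables $F^1$. This fixes the source trajectory. In the target run, given $a^{<t}$, the pointer $a^t$ is uniform on a product of $k$ sets of size $m-t+1$. Lemma A.2 below therefore applies with $M=(m-T+1)^k$.

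For each $t>p$, the lemma gives a variable $Z_t$ that determines the output. Its total variation bound and (1) imply, for each $g$,
$$\mathbb E\max_i\Pr[a_g^t=i\mid Z_t]\le\delta .$$
Taking $t=T$ bounds the probability of exact recovery.

The entries of $U^T$ in group $g$ and column $t$ form the indicator vector of $a_g^t$. Given $Z_t$, any estimate of this vector has mean squared error at least
$$1-\sum_i\Pr[a_g^t=i\mid Z_t]^2\ \ge\ 1-\max_i\Pr[a_g^t=i\mid Z_t].$$
Taking expectations and summing over $g$ and $t>p$ gives $(1-\delta)k(T-p)$. Also $\|U^p-U^T\|^2=k(T-p)$.

**Proof of (c).** For each worker $\nu$ and each $t$, let $X$ contain the input with $z=e_t$, $c_\nu=4$ and all other $c_\mu=-50$. Along the trajectory, the prediction on this input is $U_{\nu t}$. The proof of (b) used only these entries. ∎

### A.3 Proof of Theorem 3.2

We extend the construction, with $\alpha$ to be chosen below.

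**A clock and a heavy rule.** Add workers $o_1,\dots,o_T$, on which the existing rules place demand $0$. Add a coordinate $T+1$ to $z$, which is zero in the existing rules. For each owner and each $t<T$, add a rule of level $t$ with writer $o_t$ and with demand $t-1$ on $o_{t-1}$ (no demand if $t=1$). Call all rules so far *ordinary*.

Add one *heavy* rule of the same form, of level $T$ and with writer $o_T$, with three changes. Its labels are $\pm1$, its inputs have $z=z_T\pm e_{T+1}$, and its selector coordinates are $-50$. The last change turns the selectors off in both networks.

The proof of Lemma A.1 applies to the heavy rule, with column $T+1$ in place of column $t$ and label $1$ in place of $\alpha$. Ordinary rules do not read column $T+1$. So the original workers behave as before, $o_t$ receives $\alpha e_t$ at step $t<T$, and $o_T$ receives $e_{T+1}$ at step $T$. Assumption (P$_0$) still holds. Choose $\alpha$ so that $\alpha^2$ times the number of ordinary rules is at most $\varepsilon$. The initial loss then lies in $[1,1+\varepsilon]$, and the final loss is at most $\varepsilon$.

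**Guards.** Add four copies of each of the following examples, all with label $0$.

1. For each first-layer neuron $\mu\ne o_T$, take $z=e_{T+1}$ and $c_\mu=4-b_\mu$, where $b_\mu$ is the target's bias. Set the other coordinates of $c$ to $-50$.
2. For each ordinary rule with owner $2$, level $t$ and writer $\nu$, take $z=z_t-e_t/\alpha-20e_{T+1}$. Use the rule's $c$, changed to $c_\nu=5$ and $c_{o_T}=10$. List this guard with level $t$.

On a guard of the first type, the target outputs $U_{\mu,T+1}$. So does the source, unless $\mu$ is a selector. In that case its pre-activation is $24$ or $-16$, and the output is $0$.

On a guard of the second type, $o_T$ has pre-activation $10$ before step $T$, so the output is $0$. Once row $o_T$ equals $e_{T+1}$, that neuron is off. The case analysis of Lemma A.1 then gives output $\psi(5-U_{\nu t}/\alpha)=1-U_{\nu t}/\alpha$ if the rule is live, and $0$ otherwise. At step $T$ every live ordinary rule has $U_{\nu t}=\alpha$.

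All guards thus have zero residual along both runs. They change neither the trajectories nor the losses along them.

**Incorrect transfers.** Suppose $\theta_2^0+\hat\pi\Delta^T=\theta_2[U]\ne\theta_2^T$. The matrix $U$ is a row permutation of the true final matrix. If the row $e_{T+1}$ is not at $o_T$, a guard of the first type has output $1$.

Otherwise let $t\le T$ be the first column in which the two matrices differ. They have equally many nonzero entries in this column, so some true writer $\nu$ of an ordinary rule of level $t$ has $U_{\nu t}=0$. This rule satisfies (2), because the earlier columns are correct. On its guard the selectors stay off, because $z\le0$ and $U\ge0$. That guard has output $1$.

In both cases the four copies contribute loss $2$. The examples that depend on $F_t^2$ are still listed with level $t$. As in A.2, the algorithm finds $\theta_2^T$ with probability at most $\delta$. ∎

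### A.4 Pointer chasing

The next lemma adapts the round elimination argument of Nisan and Wigderson (1993) to pointers that depend on the whole history.

Let $K_0=\{*\},K_1,\dots,K_T$ be finite sets. Let $F_t=(F_t(a))_{a\in K_{t-1}}$ be random tables whose entries are finite-valued, all independent, and identically distributed within each table. Put $a^0=*$ and $a^t=\phi_t(a^{<t},F_t(a^{t-1}))\in K_t$ for fixed maps $\phi_t$. Let $P_t(\cdot\mid a^{<t})$ be the conditional law of $a^t$. Assume that its atoms are at most $1/M$ for every $t<T$.

**Lemma A.2.** *Suppose a deterministic algorithm with $S$ bits makes $p$ passes over blocks $D_T,\dots,D_1$, where $D_t$ is a function of $F_t$. For every $t$ with $p<t\le T$, there is a variable $Z_t$ that determines the output and $a^{<t}$, and satisfies*
$$\epsilon_t:=\mathbb E\,d_{\rm TV}\big(\mathrm{law}(a^t\mid Z_t),\ P_t(\cdot\mid a^{<t})\big)\le\sqrt{T^3S/M}.$$

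*Proof.* Append idle passes so that there are $T$ in total. For $j\in[T]$, let $Z_j$ consist of $a^{<j}$ and the memory states after all blocks read before block $D_j$ of pass $j$. For $j>p$ it determines the output. Each event $\{Z_j=z\}$ is an intersection of conditions on single tables, so the tables are independent given $Z_j$. Since $Z_1$ is independent of $F_1$, we have $\epsilon_1=0$.

Passing from $Z_j$ to $Z_{j+1}$ adds $a^j$ and the states after $D_j,\dots,D_1,D_T,\dots,D_{j+2}$. These are functions of $Z_j$ and the tables other than $F_{j+1}$. Hence $F_{j+1}$ has the same law given $Z_{j+1}$ as given $Z_j$.

Let $h(Z_j,a)\in[0,1]$ be the total variation distance between the law of $F_{j+1}(a)$ given $Z_j$ and its unconditional law. Data processing, the definition of $\epsilon_j$, and Jensen's inequality give
$$\epsilon_{j+1}\le\mathbb E\,h(Z_j,a^j)\le\epsilon_j+\mathbb E\sum_aP_j(a\mid a^{<j})\,h(Z_j,a)\le\epsilon_j+\Big(\frac1M\sum_a\mathbb E\,h(Z_j,a)^2\Big)^{1/2}.$$
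Let $F'$ denote the tables other than $F_{j+1}$, and measure information in bits. By Pinsker's inequality and the independence of all entries,
$$\sum_a\mathbb E\,h(Z_j,a)^2\le\sum_aI(F_{j+1}(a);Z_j)\le I(F_{j+1};Z_j)\le I(F_{j+1};Z_j\mid F')\le jS .$$
For the last step, note that $D_{j+1}$ has been read $j$ times. Given $F'$, the $j$ states on leaving it determine $Z_j$. Thus $\epsilon_{j+1}\le\epsilon_j+\sqrt{TS/M}$, and summing proves the lemma. ∎

## Appendix B. Upper bounds and the sharp trade-off

**Proof of Theorem 3.3.** Let $\pi$ be as in (P$_0$). We have $\pi'\Delta^s=\pi\Delta^s$ for all $s\le t$ exactly when $\pi'\in\pi G_t$.

Suppose that $\pi G_{s-1}$ is known in step 3. If $s$ is not branching, then $\pi G_s$ is the same coset. If $s$ is branching, the gradient at $\theta_2^{s-1}$ was stored. It gives $\theta_2^s$ and hence $\pi G_s$. So the algorithm is correct.

A pass computes $\sum_s[G_t:G_{s-1}]$ gradients, where $s$ ranges over the branching steps in $(t,t']$. Each term is at least twice the preceding one, and the last is at most $Q$. The sum is less than $2Q$.

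Every pass increases $t$, so the number $p$ of passes is at most $T$. If $t'<T$, then $[G_t:G_{t'}]\ge Q+1$ by maximality. If $t'=T$, the index is at least $2$. Hence $|G|>(Q+1)^{p-1}$ whenever $p\ge1$, which gives the stated bound.

For $Q=1$, each pass computes one gradient and moves to a proper subgroup. Cameron, Solomon and Turull (1989) proved that the longest strictly decreasing chain of subgroups of the symmetric group on $N$ points has $\lceil3N/2\rceil-b(N)-1$ steps, where $b(N)$ is the number of ones in the binary expansion of $N$. Since $G$ is a subgroup of that group, $p<3N/2$. ∎

**Proof of Corollary 3.4.** On $\mathcal C(N,T)$, each gradient in Algorithm 1 consists of $O(N^2)$ integers with $O(N)$ bits, and so do its partial sums. The algorithm therefore uses $O(QN^3)$ bits, and we may take $Q=S^{1-o(1)}$. Since $|G|\le N^N$ and $T^*\to\infty$, we get $p^*\le\min\{T,(1+o(1))T^*\}$.

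For the lower bound, first let $T\le(1-\gamma)T^*$. Apply Theorem 3.1 with
$$k=\big\lceil(1+\gamma/2)\log S/\log N\big\rceil,\qquad m=\lfloor(N-5)/k\rfloor .$$
Here $k\to\infty$ and $k=N^{o(1)}$, so
$$m-T\ge(\gamma/2-o(1))\,T^*=N^{1-o(1)} .$$
Consequently $(m-T+1)^k\ge S^{1+\gamma/2-o(1)}$, whereas $T^3=S^{o(1)}$. By (1), $\delta\to0$.

These instances have $km+5\le N$ hidden neurons, $km+2+T\le2N$ inputs, $2^{N^{o(1)}}$ examples, and integer entries of size $O(N)$. They belong to $\mathcal C(N,T)$ for large $N$, so $p^*=T$.

For larger $T$, use the instance of length $\lfloor(1-\gamma)T^*\rfloor$, whose runs remain constant afterwards. Then let $\gamma\to0$. ∎

**Proof of Theorem 3.5.** Write $f=\sum_{i=0}^Nf_i(x;\vartheta_i)$, where $\vartheta_0$ is the output bias and $\vartheta_i\in\mathbb R^{d+2}$ holds the parameters of neuron $i$. Then
$$\nabla_{\vartheta_i}\mathcal L=\sum_{j=0}^N\Big[\sum_{(x,y)}f_j(x;\vartheta_j)\,\nabla_{\vartheta_i}f_i(x;\vartheta_i)\Big]-\Big[\sum_{(x,y)}y\,\nabla_{\vartheta_i}f_i(x;\vartheta_i)\Big].$$
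Each bracket depends on at most two blocks. Under (P$_0$), each block of $\theta_2^{s-1}$ has at most $N$ possible values, one for each source neuron.

The group $G_t$ permutes freely the source neurons that have identical updates up to time $t$. These classes refine as $t$ grows, so there are at most $N-1$ branching steps.

In one pass, accumulate every bracket for every branching step and every possible value of its blocks. This takes $O(N^5d)$ numbers. Afterwards, process the steps in order. At a branching step, look up the target gradient and match equal updates within each class. At any other step, apply the current permutation to the source update. ∎

## Appendix C. Proof of Theorem 3.6

Write $w=(w',w'')$ and call $w''/w'$ its *slope*. We make the slope of each neuron follow its own chain of pointers. The last pointer is a bit that decides whether the neuron makes a large final step.

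**Step 1: ideal updates.** Put $\rho=\varepsilon^3/300$. Give each neuron of both networks an independent bit $\beta_i$ with mean $\rho$. From its initial values define $\chi_i=\operatorname{sgn}(v_iw_i')$ and, in the coordinates $(v,w',w'')$,
$$z_i^t=\begin{cases}(|w_i'|,\ \chi_i|v_i|,\ 0),&t\text{ odd},\\ (|v_i|,\ \chi_i|w_i'|,\ 0),&t\text{ even}.\end{cases}$$
Let $B^t=(z_i^t)_i$ for $1\le t<T$, and let $B^T=(\beta_iz_i^T)_i$. Let $H$ be the event that $\|B^t\|^2\ge\rho N/7$ for both networks and all $t$, and that one permutation brings the two networks' vectors $B^t$ within normalized distance $\varepsilon/2$ for all $t$.

The variables $u_i=\chi_i|w_i'|$ are independent and uniform on $[-2^{-1/2},2^{-1/2}]$, so $N^{-1}\sum_i\beta_iu_i^2\to\rho/6$ in probability. Partition this interval into short cells, and match neurons of the two networks that have the same cell and the same bit. By the law of large numbers, only $o(N)$ neurons remain, and we match them arbitrarily. For a pair with the same cell, the vectors $z^t$ differ by at most the cell length plus $2N^{-1/2}$, for every $t$. All $z_i^t$ have norm at most $1$ when $N\ge2$.

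Hence there is $N_0\ge1/\rho$, depending only on $\varepsilon$, such that $\Pr(H)\ge1-\varepsilon/5$ for all $N\ge N_0$ and all $T$.

**Step 2: the dataset.** Put $M=\lceil25N^2T^3S/\varepsilon^2\rceil$. The law of an initial slope has no atoms. We can therefore choose finitely many disjoint compact intervals $I_{r,0,*}\subset\mathbb R\setminus\{0\}$, indexed by $r$, so that the following event $E$ has probability at least $1-\varepsilon/5$: the $2N$ initial slopes lie in the interiors of distinct intervals, and all $v_i\ne0$.

For a small $\xi>0$, choose further compact intervals $I_{r,t,a}\subset(-\xi,\xi)$ for $1\le t<T$ and $a\in[M]$, with midpoints $\zeta_{r,t,a}$. Also choose a compact interval $I_{\rm end}$ around $0$. All the intervals are to be disjoint.

Draw independent table entries $F_t^r(a)$, where $a=*$ for $t=1$ and $a\in[M]$ otherwise. They are uniform on $[M]$ for $t<T$ and are bits with mean $\rho$ for $t=T$. Define $\varphi=1$ on $I_{\rm end}$ and, for $s\in I_{r,t-1,a}$,
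$$\varphi(s)=\begin{cases}1+s\,\zeta_{r,t,F_t^r(a)},&t<T,\\ F_T^r(a),&t=T.\end{cases}$$
For small $\xi$ the first expression is positive. Extend each piece linearly to zero within a slightly larger closed interval. Take these larger intervals disjoint and independent of the tables, and set $\varphi=0$ elsewhere.

Each piece is continuous, compactly supported and piecewise linear with four knots $s_j$. It therefore equals $\sum_j\gamma_j|s-s_j|$, where $\gamma_j$ is half the jump of its derivative at $s_j$. For every knot, include the two inputs $\pm(-s_j,1)$, both with label $Y\gamma_j$. List the pieces by decreasing table index $t$. The loss is then
$$\mathcal L=\text{const}-Y\sum_iv_iV(w_i)+\tfrac12\sum_xf(x)^2,\qquad V(w)=|w'|\,\varphi(w''/w'). \tag{3}$$
The last sum does not depend on the tables. For a large $\lambda$, set $Y=\lambda^{2T+1}$ and $\eta=\lambda/Y$.

**Step 3: the trajectories.** Fix initializations in $E$. For a neuron that starts in $I_{r,0,*}$, put $a^0=*$ and $a^t=F_t^r(a^{t-1})$, and take $\beta_i=a^T$. The start intervals are distinct, so these bits are independent with mean $\rho$. Outside $E$ we use fresh bits. Step 1 thus applies.

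We claim that, as $\lambda\to\infty$, the rescaled parameter $\lambda^{-t}\theta^t$ converges for each $t\le T$. Its limit $\bar\theta^t$ is obtained by applying $t$ times to each neuron the map
$$(v,w)\mapsto\big(V(w),\ v\nabla V(w)\big). \tag{4}$$
If the slope of $w$ is interior to $I_{r,t-1,a^{t-1}}$ and $t<T$, then $V(w)>0$ and $\nabla V(w)=\operatorname{sgn}(w')\,(1,\zeta_{r,t,a^t})$. So (4) keeps $v$ nonzero and moves the slope to the midpoint of $I_{r,t,a^t}$. At step $T$ it gives $\beta_i\,(|w'|,\ v\operatorname{sgn}w',\ 0)$. In particular, $\nabla V$ is locally constant at every point where (4) is applied.

If $\theta^t=O(\lambda^t)$, the last term of (3) contributes $O(\lambda^{3t+1}/Y)=o(\lambda^{t+1})$ to the next update. Since $V$ is positively homogeneous, the claim follows by induction.

It follows that both $\lambda^{-t}(\theta^t-\theta^{t-1})$ and $\lambda^{-t}(\theta^t-\theta^0)$ tend to $\bar\theta^t$ for $t\ge1$. As $\xi\to0$, iterating (4) gives $\bar\theta^t\to B^t$. Moreover, by (3),
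$$\mathcal L(\theta^t)=\text{const}-Y\lambda^{2t}(c_t+o(1)),\qquad c_t=\sum_i\bar v_i^t\,V(\bar w_i^t).$$
If some $\beta_i=1$, then $c_t>0$ for all $t\in[T]$. For $t=T$ this uses $I_{\rm end}$. The loss then decreases strictly at every step when $\lambda$ is large.

There are finitely many choices of tables. We may therefore fix $\xi$ small and then $\lambda$ large to obtain an event $E'\subseteq E$, depending only on the initializations, with $\Pr(E')\ge1-2\varepsilon/5$. On $E'$ the following hold for both runs and every choice of tables:

1. At each time $t<T$, each neuron's slope is interior to its interval $I_{r,t,a^t}$.
2. Each $\lambda^{-t}(\theta^t-\theta^{t-1})$ is within $\varepsilon/100$ of $B^t$, and $\lambda^{-T}(\theta^T-\theta^0)$ is within $\varepsilon/100$ of $B^T$.
3. The loss decreases at every step, provided that some $\beta_i=1$.

On $H$ we have $\|B^t\|>1/3$. So on $E'\cap H$ both losses decrease and (P$_\varepsilon$) holds.

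**Step 4: the lower bound.** Fix initializations in $E'$ and the algorithm's coins. By property 1 and (3), the source trajectory depends only on the tables of the source's start intervals.

For a target neuron $i$, fix all tables except those of its own start interval. This fixes the source trajectory and all other bits. By Lemma A.2, replacing $\beta_i$ in $(\hat\theta,\beta_1,\dots,\beta_i)$ by a fresh bit changes the joint law by at most $\sqrt{T^3S/M}$ in total variation. Replacing the bits one at a time shows that, up to total variation $\varepsilon/5$, all target bits are independent of $\hat\theta$.

Let $e$ be the unit vector along $\hat\theta-\theta_2^0$, chosen arbitrarily if this difference is zero. When the bits are independent of $e$,
$$\mathbb E\langle e,B^T\rangle^2\le\rho^2\sum_i\|z_i^T\|^2+\rho\max_i\|z_i^T\|^2\le\rho^2N+\rho\le2\rho^2N .$$
By Markov's inequality, $\langle e,B^T\rangle^2\le\varepsilon^2\rho N/28$ except with probability $56\rho/\varepsilon^2<\varepsilon/5$. On $H$ this gives $|\langle e,B^T\rangle|\le\frac\varepsilon2\|B^T\|$, and property 2 yields the inequality in the theorem.

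The failure probabilities sum to at most $2\varepsilon/5+\varepsilon/5+\varepsilon/5+\varepsilon/5=\varepsilon$. ∎

The bound is not an effect of limited precision. An exact gradient of (3) at any point depends on at most $N$ table entries, so it can be stored in $N\lceil\log_2M\rceil$ bits. Since $M$ is linear in $S$, taking $S$ large covers any prescribed number of exact gradient evaluations per pass.

## Appendix D. Related Work

**Learning transfer.** The problem, Assumption (P) and gradient matching are due to Chijiwa (2024), who reduces the number of gradient computations from $O(T^2)$ to $O(T)$. Later methods transport an update using weights, gradient signs or activations (Rinaldi et al., 2025a;b; 2026). The gradient-sign method has a first-order descent guarantee. The closest lower bound we know is that of Niu et al. (2026), a statistical minimax bound for recovering a cross-model subspace from partly shuffled Gaussian activations. It does not concern training trajectories or passes over the data.

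**Permutation symmetry.** Entezari et al. (2022) and Ferbach et al. (2024) study the width at which a good alignment exists. Ainsworth et al. (2023) show that aligning two given networks is NP-hard. In our three-layer instances an exact alignment of the updates exists and is easy to compute from the two trajectories. The cost comes entirely from not knowing the second trajectory.

**Pointer chasing and learning with bounded memory.** We claim no novelty for the method of Lemma A.2. It follows Nisan and Wigderson (1993), and Guha and McGregor (2008) develop related arguments for streams. Chen et al. (2022) use pointer chasing for multi-pass continual learning, and Lyu et al. (2023) prove memory bounds for learning in a constant number of passes. Nemirovski (1994) bounds the number of rounds of parallel oracle queries in convex optimization. None of these settings supplies a run whose updates equal the answer up to a permutation, and Theorems 3.3 and 3.5 show that this promise changes the complexity. The new step is to carry out pointer chasing by gradient descent while keeping the promise exactly and using almost all of the $N\log N$ bits in the permutation.

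**Programming gradient descent, and speculation.** Abbe and Sandon (2020) design networks on which SGD emulates a given learning algorithm. Our construction shares that idea, with the additional requirement that an update must not depend on which neuron receives it. Algorithm 1 combines the counting behind the halving algorithm (Littlestone, 1988) with the evaluation of possible future states, as in pre-fetching for Markov chains (Brockwell, 2006).
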